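# Short Sufficient Explanations Give Dimension-Free Robustness Certificates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothing a black-box interpreter on $n$-pixel images certifies an $\ell_\infty$ radius that shrinks like $1/\sqrt n$. This paper removes the dependence on $n$ when explanations are short and *sufficient*, meaning that on every input the explanation determines the label. The certificates hold for every model. Sufficiency is used only to prove fidelity.

For top-$k$ explanations, a method using $4k+1$ calls per vote and noise below $r$ per pixel keeps the vote map stable up to radius of order $r/k$. For $C\log Q\le k\le\sqrt n/2$, no faithful black-box method with $Q$ calls improves this by more than $O(\log Q)$. The factor $\sqrt n$ returns if explanations determine the label only with probability $1-2^{-k/2}$.

A second method works in any metric space, given a known language in which a label and its sufficient explanation take $b$ bits. With $2b$ calls per vote, its smoothed label has certified radius $r/(10b^{5/2})$ wherever the original classifier has robust radius $r$. This method may need exponential computation between calls.

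## REFERENCES CITED

1. Liu et al., "Certifiably Robust Interpretation," US 11,687,777 B2 (2023); companion article arXiv:2107.01561.
2. Ghorbani, Abid, Zou, "Interpretation of Neural Networks Is Fragile," AAAI 2019.
3. Levine, Singla, Feizi, arXiv:1905.12105; Anani et al., arXiv:2506.15499.
4. Blum, Dick, Manoj, Zhang, JMLR 2020; Kumar, Levine, Goldstein, Feizi, arXiv:2002.03239.
5. Lyu et al., "Adaptive Randomized Smoothing," arXiv:2406.10427.
6. Shih, Choi, Darwiche, IJCAI 2018; Ribeiro, Singh, Guestrin, AAAI 2018.
7. Blanc, Lange, Tan, arXiv:2111.01576; Blanc, Koch, Lange, Tan, arXiv:2201.07736.
8. Blum, Impagliazzo, FOCS 1987; Tardos, Combinatorica 1989.
9. Aho, Ullman, Yannakakis, STOC 1983; Yannakakis, JCSS 1991.
10. Golovin, Krause, Ray, NeurIPS 2010; Roth, Roughgarden, STOC 2010.
11. McSherry, Talwar, FOCS 2007; Cesar, Rogers, ALT 2021.
12. Mironov, "Rényi Differential Privacy," CSF 2017.
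13. Bun, Ullman, Vadhan, STOC 2014; Kornowski, Shamir, JMLR 2022.
14. Gallager, *Low-Density Parity-Check Codes*, 1963; Hoory, Linial, Wigderson, Bull. AMS 2006.
15. Lovász, Naor, Newman, Wigderson, "Search Problems in the Decision Tree Model," SIAM J. Discrete Math. 1995.

## FIELD

This paper concerns robustness certificates for interpretation maps, especially those obtained from Rényi differential privacy against $\ell_d$ attacks with $d>2$.

## BACKGROUND

A small perturbation can replace the most important pixels of an interpretation map without changing the prediction [2]. Certified defenses interpret many noisy copies of the image and aggregate the results [3]. Rényi-Robust-Smooth [1] treats the copies as voters and combines their rankings through a scoring vector. Its central aim is an $\ell_\infty$ certificate without the factor $\sqrt n$ lost in converting from $\ell_2$.

Changing the shape of independent noise cannot achieve this [4]. In particular, part 1° of Theorem 3 in [1] fails as stated, because it applies a one-dimensional divergence formula to an $n$-dimensional shift. To see the failure, let the interpreter choose between two disjoint sets according to whether the mean pixel exceeds $1/2$. Fix the noise variance and take the constant images $1/2\pm L/2$, with $L=n^{-1/4}$. Their votes become disjoint by Chebyshev's inequality, while the stated divergence bound tends to zero.

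The closest positive result is Adaptive Randomized Smoothing [5]. It selects a mask and then observes the masked image with less noise. Its first step still observes all $n$ pixels, and needs noise of order $L\sqrt n$ to withstand attacks of size $L$.

Separately, explanations have been studied as sets of features that determine the prediction, exactly or with high probability [6]. Blanc et al. [7] use query complexity to *find* such explanations. The question here is whether access to them makes robustness easier to certify.

## SUMMARY

The first method starts from a blank image and lets the interpreter choose which noisy pixels to reveal. The model never sees more than $4k^2$ pixels, so a certificate follows whatever the model does (Theorem 1). If the explanations are sufficient, the method recovers the label of the complete noisy image and a faithful ranking of its pixels (Theorem 2).

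The radius is optimal up to a logarithm among all faithful black-box methods, including those that use neither noise nor privacy (Theorem 3). Sufficiency cannot be replaced by high precision under uniformly random completions (Theorem 4). The second method extends the positive result to arbitrary explanation languages and metrics (Theorem 5). Finally, procedures that read few pixels cannot substantially reduce the size $4k^2$ of the sufficient set found (Theorem 6).

Several ideas are borrowed.

- Method 1 adapts the proof that decision-tree depth is at most quadratic in certificate size [8].
- Method 2 combines the halving protocols of [9] with the exponential mechanism [11]. Counting differently labeled pairs, and halving under privacy, appear in [10].
- Theorems 3 and 4 use a statistic in the style of fingerprinting and hidden-direction arguments [13].
- Theorem 6 uses the parity search problem studied in [15].

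## BRIEF DESCRIPTION OF THE TABLE

The table lists the radii proved below, omitting constants. Here $r$ is the fidelity tolerance and $Q$ is the number of calls per vote. The first two rows concern $\ell_\infty$ attacks, with $C\log Q\le k\le\sqrt n/2$.

| Explanations for which fidelity is required | Calls per vote | Radius achieved | Limit with $Q$ calls |
|---|---|---|---|
| $k$ pixels, nearly sufficient | $1$ | $r/\sqrt n$ | $r\sqrt{(\log Q)/n}$ |
| $k$ pixels, sufficient | $4k+1$ | $r/k$ | $r(\log Q)/k$ |
| $b$ bits, sufficient, any metric | $2b$ | $r/b^{5/2}$ | exact exponent open |

## DETAILED DESCRIPTION

**Setting.** A *pair* $(f,g)$ consists of a classifier $f$ on $\mathbb R^n$ with finitely many labels and an interpreter $g$ that returns a set of at most $k$ pixels. Both are measurable. One *call* at $y$ returns $f(y)$ and $g(y)$.

Write $y_S$ for the image equal to $y$ on $S$ and zero elsewhere. A set $S$ is *sufficient at $y$* if $f(z)=f(y)$ whenever $z_S=y_S$. The pair is *sufficient* if $g(y)$ is sufficient at $y$ for every $y$.

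Rényi divergence of order $\alpha>1$ is
$$D_\alpha(p\|\tilde p)=\frac1{\alpha-1}\ln\int p^\alpha\tilde p^{\,1-\alpha}.$$
Total variation distance is denoted by TV. Throughout, $d\in[2,\infty]$ and
$$N=\min\{n,4k^2\}.$$

**Method 1 (Explain-then-Read).** The inputs are an image $x$, a noise density $\psi$, and a scoring vector $v_1\ge\dots\ge v_n\ge0$ with sum one.

1. Add independent noise from $\psi$ to each pixel of $x$, obtaining $y$. Set $R_0=\emptyset$.
2. For $t=1,\dots,4k$, call the pair at $z_t=y_{R_{t-1}}$ and set $R_t=R_{t-1}\cup g(z_t)$. Put $R=R_{4k}$.
3. Let $\hat c$ be the most frequent label among $f(z_1),\dots,f(z_{4k})$.
4. Form a *ballot* that lists $g(y_R)\cap R$, then the rest of $R$, then all other pixels. Its $j$-th pixel receives score $v_j$.

Ties are broken in a fixed order. The map $m(x)$ is the expected score vector. As in [1], it is estimated by averaging $T$ independent ballots. By Hoeffding's inequality, all coordinates are then accurate to $v_1\sqrt{\ln(2n/\zeta)/(2T)}$ with probability at least $1-\zeta$.

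**Theorem 1 (robustness).** *Let $(f,g)$ be any pair, let $\|x-\tilde x\|_d\le L$, and put $\Delta=N^{1/2-1/d}L$. Parts (a) and (b) apply both to the laws of the output at $x,\tilde x$ and to the maps $m(x),m(\tilde x)$.*

*(a) With Gaussian noise of variance $\sigma^2$, $D_\alpha\le\alpha\Delta^2/(2\sigma^2)$ and $\mathrm{TV}\le\Delta/(2\sigma)$.*

*(b) With the density $\psi(u)=r^{-1}\cos^2(\pi u/2r)$ on $(-r,r)$, $\mathrm{TV}\le\pi\Delta/(2r)$.*

*(c) Let $\eta$ be the applicable TV bound, and let $m_{(i)}$ be the $i$-th largest entry of $m(x)$. If $0\le j<\min\{k,n-k\}$ and $m_{(k-j)}-m_{(k+j+1)}>2v_1\eta$, then the top-$k$ sets of $m(x)$ and $m(\tilde x)$ share at least $k-j$ pixels.*

Part (c) is the $\beta$-top-$k$ certificate of [1], with $\beta=1-j/k$. For $\ell_\infty$ attacks, $\Delta\le2kL$ at every image size.

To state fidelity, put $w_t=y_{R_{t-1}\cup g(y)}$. Call round $t$ *refuted* if $w_t$ is a counterexample to the sufficiency of $g(y)$ at $y$, or of $g(z_t)$ at $z_t$.

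**Theorem 2 (fidelity).** *The following hold for every $y$.*

*(a) For any pair, $\hat c\ne f(y)$ implies that at least $k$ rounds are refuted. Hence $\Pr[\hat c\ne f(y)]$ is at most four times the expected fraction of refuted rounds.*

*(b) For a sufficient pair, $\hat c=f(y)$ and $R$ is sufficient at $y$. Every prefix $P$ of the ballot with $|P|\ge k$ passes the insertion test $f(y_P)=f(y)$.*

*(c) Suppose that $g(z')=g(z)$ whenever $z'$ agrees with $z$ on $g(z)$. Then the ballot begins with exactly the pixels of $g(y)$.*

Under (b), the label has the same distribution as in ordinary smoothing, so the better certificate costs no accuracy. Under (c), if $|g(y)|=k$ always and $v$ is uniform on the first $k$ places, the map is exactly that of [1] with the same noise. Part (a) covers imperfect interpreters through a quantity that can be measured on validation data.

**The best possible radius.** A *wrapper* is any randomized algorithm that sees all of $x\in[0,1]^n$, makes at most $Q$ calls at arbitrary points, and returns a set $P$ of at most $k$ pixels. Its vote map is $m_i(x)=\Pr[i\in P]/k$.

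- It is *$r$-faithful* if, for every sufficient pair and every $x$, the following holds with probability at least $0.9$: some $y$ with $\|y-x\|_\infty<r$ satisfies $f(y_P)=f(y)$.
- It has *radius $L$* if, for every pair, $\|m(x)-m(\tilde x)\|_1\le1$ whenever $\|x-\tilde x\|_d\le L$ and $f(x)=f(\tilde x)$.

The radius must hold for every pair because a black-box certificate does not trust the model. Let $L^*$ be the supremum of the radii of $r$-faithful wrappers.

**Theorem 3 (optimality).** *There is an absolute constant $C$ such that, for $0<r\le1/2$, $Q\ge4k+1$ and $C\log Q\le k\le n/3$,*
$$\frac r\pi\,N^{1/d-1/2}\ \le\ L^*\ \le\ C\,r\,N^{1/d-1/2}\log Q .$$

Call a pair *nearly sufficient* if two conditions hold at every $y$. First, $f(y_{g(y)})=f(y)$. Second, resampling the pixels outside $g(y)$ uniformly from $[0,1]$ preserves the label with probability at least $1-2^{-k/2}$.

**Theorem 4 (near sufficiency is not enough).** *Under the hypotheses of Theorem 3, if fidelity is required for all nearly sufficient pairs, then*
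$$\frac r\pi\,n^{1/d-1/2}\ \le\ L^*\ \le\ C\,r\,n^{1/d-1/2}\sqrt{\log Q}.$$
*The upper bound holds even if fidelity is required only for classifiers that depend on at most $k$ pixels.*

Thus a simple classifier alone does not remove the dimension. The gain comes from access to its explanations.

**General explanations.** Pixel sets cannot briefly express statements such as "no region contains a lesion." To allow these, let $X$ be any metric space, $\mathcal C$ a finite label set, and $\mathcal E$ a known family of subsets of $X$, called *rules*. Assume $|\mathcal E||\mathcal C|\le2^b$ for an integer $b\ge1$. The interpreter now returns a rule $g(y)\ni y$. The pair is sufficient if $f$ is constant on every $g(y)$.

A *candidate* is an element of $\mathcal E\times\mathcal C$. A *dispute* consists of two candidates with different labels. A rule *touches* a dispute if it intersects the rules of both candidates.

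**Method 2.** Fix $\Lambda>0$. Start with $D=X$ and with the set $W$ of all candidates. While $W$ contains a dispute, call a rule *narrow* if it touches at most half of the disputes in $W$, and proceed as follows.

1. If some $y\in D$ lies in no narrow rule, choose one as a function of $(D,W)$ alone. Call the pair at $y$. Delete every $(E,c)$ with $E\cap g(y)\ne\emptyset$ and $c\ne f(y)$.
2. Otherwise, draw a narrow rule $A$ with probability proportional to $\exp(-\Lambda\operatorname{dist}(x,D\cap A))$, giving empty intersections weight zero. Replace $D$ by $D\cap A$. Delete every $(E,c)$ with $E\cap A=\emptyset$.

Return the drawn rules, whose intersection is $D$, and the label $\hat c$ common to the remaining candidates. Use a fixed label if none remain.

**Theorem 5 (any language and metric).** *Method 2 runs for at most $2b$ rounds.*

*(a) For every pair, its output laws at $x,\tilde x$ satisfy $D_\alpha\le\alpha b\Lambda^2\operatorname{dist}(x,\tilde x)^2$.*

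*(b) Let the pair be sufficient and $\Lambda=5b^2/r$. Then $f=\hat c$ throughout $D$, and $\operatorname{dist}(x,D)<r$ with probability at least $0.95$. If $f$ is constant on the open $r$-ball around $x$, then $f(x)$ is the majority output at every input within $r/(10b^{5/2})$ of $x$.*

*(c) Let the pair be sufficient, and suppose this ball lies in a single rule on which $f$ is constant. Keeping $D=X$ throughout and taking $\Lambda=5b/r$ improves the label's radius to $r/(10b^{3/2})$.*

By (a), the vote map that records how often each rule is drawn is also certifiably robust.

The last result returns to pixels. Method 1 finds a fully sufficient set of size at most $4k^2$, although one of size $k$ exists. The next theorem shows that this gap is inherent in reading few pixels. It counts pixels read, whereas [7] counts calls to the classifier.

**Theorem 6 (explanation size).** *There is an absolute $c>0$ such that the following holds for $n\ge2$, $\log n\le ck$ and $k^2\le cn$. Some $f:\{0,1\}^n\to\{0,1\}$ has a sufficient set of size at most $k$ at every image. Yet every randomized procedure that knows $f$ and reads at most $cn$ pixels has an image on which it returns a sufficient set of size at most $ck^2/\log n$ with probability at most $1/3$.*

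### Proof of Theorem 1

Order the pixels of $R$ by their round of entry and then by index. If necessary, append unread pixels in index order to obtain $N$ distinct pixels $i_1,\dots,i_N$. Put $u_j=y_{i_j}$.

Each $i_j$ is a function of $u_1,\dots,u_{j-1}$, and the output is a function of $u$. Neither function depends on $x$. The density of $u$ is therefore
$$p_x(u)=\prod_{j=1}^N\psi(u_j-x_{i_j}).$$
With $\delta=\tilde x-x$, Hölder's inequality gives $\sum_j\delta_{i_j}^2\le\Delta^2$ for every $u$.

(a) Completing the square gives
$$p_x^\alpha\, p_{\tilde x}^{1-\alpha}=p_{\alpha x+(1-\alpha)\tilde x}\,\exp\Big(\frac{\alpha(\alpha-1)}{2\sigma^2}\sum_j\delta_{i_j}^2\Big).$$
Integration yields the Rényi bound. Letting $\alpha\downarrow1$ and applying Pinsker's inequality yields the TV bound.

(b) The density $\psi$ is continuously differentiable, and $\psi'$ vanishes wherever $\psi$ does. Its score $\psi'/\psi$ has mean zero and variance $\pi^2/r^2$. Under $p_{x+\theta\delta}$, the derivative $\partial_\theta\ln p_{x+\theta\delta}$ is a sum of independent scores with predictable coefficients $-\delta_{i_j}$. Its second moment is thus at most $\pi^2\Delta^2/r^2$. Cauchy–Schwarz gives $\int|\partial_\theta p_{x+\theta\delta}|\le\pi\Delta/r$. Now integrate over $\theta\in[0,1]$.

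Data processing transfers both bounds to the output. It also transfers them to $m(x)$, which is the law of the pixel obtained by choosing ballot position $j$ with probability $v_j$.

(c) Each entry of $m$ changes by at most $v_1\eta$. Suppose at least $j+1$ pixels leave the top $k$. Then one departing pixel had rank at most $k-j$, and one entering pixel had rank at least $k+j+1$. Their original scores differ by at most $2v_1\eta$, a contradiction. ∎

### Proof of Theorem 2

(a) Call a round *productive* if it adds a new pixel of $g(y)$ to the revealed set. At most $k$ rounds are productive.

In any other round, $g(z_t)$ is disjoint from $g(y)\setminus R_{t-1}$, the only place where $w_t$ and $z_t$ can differ. So $w_t$ agrees with $z_t$ on $g(z_t)$, and with $y$ on $g(y)$. Unless the round is refuted, $f(z_t)=f(w_t)=f(y)$.

If $\hat c\ne f(y)$, at least $2k$ rounds have the wrong label, so at least $k$ are refuted. Markov's inequality gives the probability bound.

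(b) No round is refuted, so $\hat c=f(y)$. Any $y'$ that agrees with $y$ on $R$ produces the same run, whence $f(y')=\hat c$. Thus $R$ is sufficient, which handles prefixes containing $R$.

Any other prefix of length at least $k$ satisfies $g(y_R)\cap R\subseteq P\subseteq R$. Then $y_P$ agrees with $y_R$ on $g(y_R)$, so $f(y_P)=f(y_R)=f(y)$.

(c) The revealed sets do not depend on the labels, so (b) applies with $g$ itself as the classifier. It gives $g(y_R)=g(y)$, and $g(z_t)=g(y)$ in some round. The latter implies $g(y)\subseteq R$. ∎

### Proof of Theorem 3

For the left inequality, use the noise of Theorem 1(b) and return the first $k$ pixels of the ballot. Theorem 2(b) gives fidelity. At the stated radius, $\|m(x)-m(\tilde x)\|_1\le2\,\mathrm{TV}\le1$.

For the right inequality, a conjunction is hidden among about $k^2/\log Q$ pixels. A random set of $k$ such pixels almost always explains why the conjunction fails, while revealing almost nothing about it. Two such models are then glued together.

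Fix an $r$-faithful wrapper. Let $\lambda=C_0\log Q$ for a large constant $C_0$, and take $C\ge16C_0$. Put
$$M=\lfloor\min\{k^2/\lambda,\,n/3\}\rfloor,\quad q=\lfloor\sqrt{M/\lambda}\rfloor,\quad \mu=2M/q,\quad h=\lfloor k/10\rfloor .$$
Then $M\ge k\ge16\lambda$, $q\ge4$ and $h\ge k/20$. Call the first $M$ pixels *keys*. Fix disjoint sets $J_1,J_2$, each consisting of $k-h$ other pixels.

*Step 1: two close images.* Number $q$ equally spaced levels from $1/2-r$ to $1/2+r$ by $1,\dots,q$. Independently for each key $i$, draw a uniform level $a_i^1$. Obtain $a_i^2$ by a fair $\pm1$ step, staying put if the step leaves the range. The pair $(a^1,a^2)$ is exchangeable.

Let $x^j$ have levels $a^j$ on the keys and value $1$ elsewhere. Since $q-1\ge\frac12\sqrt{M/\lambda}$,
$$\|x^1-x^2\|_d\le4r\sqrt\lambda\,M^{1/d-1/2}.\tag{1}$$

Set $e_i^j=1$ if $a_i^j=q$, $e_i^j=-1$ if $a_i^j=1$, and $e_i^j=0$ otherwise. Let $H_j$ be the support of $e^j$. Let $B_j$ be the set formed by $h$ independent uniform draws from $H_j$, or the empty set if $H_j$ is empty.

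*Step 2: two sufficient pairs.* The pattern $s=s(y)\in\{\pm1\}^M$ has $s_i=1$ exactly when $y_i>1/2$. For each pattern, independently draw a uniform $k$-subset $A(s)$ of the keys. Define a background pair by $O_0(y)=(0,A(s))$.

For $j=1,2$, define $O_j=(f_j,g_j)$ as follows.

- $f_j(y)=1$ if $s=e^j$ on $B_j$ and all pixels of $J_j$ exceed $1/2$. Otherwise $f_j(y)=0$.
- $g_j(y)=A(s)$ if $s_i\ne e_i^j$ for some $i\in A(s)\cap B_j$. Otherwise $g_j(y)=B_j\cup J_j$.

Both pairs are sufficient. In the first case of the definition of $g_j$, $O_j(y)=O_0(y)$.

*Step 3: gluing.* Put
$$\gamma_j(y)=\sum_i s_ie_i^j,\qquad Z(y)=\sum_i s_i(a_i^1-a_i^2).$$
Call $y$ *near* if $\max\{\gamma_1,\gamma_2\}\ge0.8\mu$. At a near point, let $O=O_1$ if $Z>0$, and $O=O_2$ otherwise. At any other point, let $O=O_1$ if $O_2(y)=O_0(y)$, and $O=O_2$ otherwise.

**Claim.** For each $j$, run the wrapper on $x^j$ with $O_j$. With probability at least $0.995$, $O$ agrees with $O_j$ at every call and at $x^j$.

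Take $j=1$, and count $x^1$ as one more call. Given $x^1$, all calls are independent of $(x^2,B_2)$.

*Near calls.* Let $n'$ count the keys with $a_i^1\in\{2,q-1\}$. Both $n'$ and $|H_2|$ have mean $\mu$. Conditionally on $x^1$ and a call $y$,
$$\mathbb E Z=\gamma_1/2,\qquad \mathbb E\gamma_2\le(\gamma_1+n')/2 .$$
Each of $n',|H_2|,Z,\gamma_2$ is a sum of $M$ terms with range at most $2$, independent under the relevant conditioning. By Hoeffding's inequality, each lies within $\mu/20$ of its mean except with probability
$$2e^{-\mu^2/(800M)}\le2e^{-\lambda/200}.$$
On these events, $\gamma_2\ge0.8\mu$ implies $\gamma_1/2\ge(0.8-0.05-0.525)\mu=0.225\mu$. So every near call has $\gamma_1/2\ge0.225\mu$, and hence $Z>0$.

*Other calls.* Suppose $|H_2|\ge0.95\mu$, and consider the first call with a given pattern $s$ that is not near. The set $\Gamma=\{i\in H_2:s_i\ne e_i^2\}$ satisfies
$$|\Gamma|=(|H_2|-\gamma_2)/2\ge|H_2|/13 .$$
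Given both images and the preceding run, $A(s)$ and $B_2$ are still independent, with their original laws. Since $q\le k/\lambda$,
$$\mathbb E|A(s)\cap\Gamma|=k|\Gamma|/M\ge k/(7q)\ge\lambda/7 .$$
The Chernoff bound for sampling without replacement shows that this intersection has at least half its expected size, except with probability $e^{-\lambda/56}$.

When it does, each draw for $B_2$ lands in it with probability at least $k/(26M)$. All draws miss with probability at most $e^{-hk/(26M)}\le e^{-\lambda/520}$. If one lands there, then $O_2=O_0$ at every point with pattern $s$.

The total failure probability is at most $10(Q+1)e^{-\lambda/520}$, which is below $0.005$ for large $C_0$. Outside this event, $O=O_1$ at all calls.

For $j=2$, exchangeability gives $Z<0$ at near calls and $O_1=O_0$ at the others, with the same failure bound. In both cases $O=O_2$. This proves the claim.

*Step 4: conclusion.* By averaging, fix the construction so that the two failure probabilities, over the wrapper's coins, sum to at most $0.01$. Then $O$ gives both images label $1$.

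Every $y$ with $\|y-x^j\|_\infty<r$ has $f_j(y)=1$, and $f_j(y_P)=1$ requires $J_j\subseteq P$. By fidelity and the claim, the wrapper run on $x^j$ with $O$ returns a superset of $J_j$ with probability at least $0.89$.

Thus $m(x^j)$ puts mass at least $0.89\cdot0.9>0.8$ on $J_j$, and $\|m(x^1)-m(x^2)\|_1>1$. The wrapper's radius is therefore below the bound (1). Finally, $M\ge N/(8\lambda)$, so that bound is at most $12r\lambda N^{1/d-1/2}$. ∎

### Proof of Theorem 4

For the left inequality, add the noise of Theorem 1(b) to all pixels and return $g(y)$. The proof of that part applies with $n$ in place of $N$.

For the right inequality, repeat the preceding proof with $M=\lfloor n/3\rfloor$ and $O_0=(0,\emptyset)$. Let $g_j(y)=\emptyset$ if $s$ disagrees with $e^j$ somewhere on $B_j$, and let $g_j(y)=B_j\cup J_j$ otherwise.

Each $f_j$ depends on at most $k$ pixels. It vanishes at the zero image, and equals one on a uniform image with probability at most $2^{-0.9k}$. Hence $O_j$ is nearly sufficient.

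Only the analysis of calls that are not near changes. For such a call, $O_2\ne O_0$ requires $B_2\cap\Gamma=\emptyset$. This has probability at most $(12/13)^h\le e^{-\lambda/520}$. Bound (1), with $M\ge n/6$, finishes the proof. ∎

### Proof of Theorem 5

In step 1, the returned rule contains $y$, so it is not narrow. Every dispute that it touches loses a candidate. In step 2, only disputes touched by a narrow rule can survive. Each round therefore at least halves the number of disputes, which starts below $2^{2b}$.

(a) Given the history, step 1 does not depend on $x$. In step 2, let $p,\tilde p$ be the two distributions and put $L=\operatorname{dist}(x,\tilde x)$. They have the same support, and $\ln(p/\tilde p)$ ranges over an interval of length at most $2\Lambda L$.

The function $\kappa(t)=\ln\mathbb E_{\tilde p}(p/\tilde p)^t$ vanishes at $0$ and $1$. Its second derivative is a variance of $\ln(p/\tilde p)$, so it is at most $\Lambda^2L^2$. Hence $\kappa(\alpha)\le\alpha(\alpha-1)\Lambda^2L^2/2$ for $\alpha>1$.

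Each round thus costs at most $\alpha\Lambda^2L^2/2$. Such bounds add under adaptive composition [12], and there are at most $2b$ rounds.

(b) Let $z$ belong to the final set $D$. Step 1 never deletes $(g(z),f(z))$, because intersecting sufficient rules have the same label. Step 2 never deletes it, because $z\in g(z)\cap A$. Therefore $\hat c=f(z)$.

In step 2, let $\omega_A=\operatorname{dist}(x,D\cap A)-\operatorname{dist}(x,D)$. The finitely many narrow rules cover $D$, so one has $\omega_A=0$. Conditionally on the history,
$$\mathbb E\,e^{\Lambda\omega_A}\le\frac{|\mathcal E|}{\sum_{A\text{ narrow}}e^{-\Lambda\omega_A}}\le2^b .$$
Multiplying over the rounds and applying Markov's inequality gives
$$\Pr[\operatorname{dist}(x,D)\ge r]\le2^{2b^2}e^{-5b^2}<0.05 .$$

If $f$ is constant on the ball, the output at $x$ is consequently $f(x)$ with probability at least $0.95$. Within the stated radius, (a) and Pinsker's inequality give $\mathrm{TV}\le1/\sqrt8<0.45$. So this label keeps a majority.

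(c) The round count and the proof of (a) are unchanged. In step 2, some narrow rule now contains $x$. The probability of ever drawing a rule at distance at least $r$ is at most $2b\,2^be^{-5b}<0.05$.

Otherwise, every drawn rule meets the rule $E$ that contains the ball. The candidate $(E,f(x))$ then survives both kinds of round. At radius $r/(10b^{3/2})$, the TV bound is again $1/\sqrt8$. ∎

### Proof of Theorem 6

Two standard constructions are used [14], with absolute constants $\delta_0,\eta_0>0$.

- For every large multiple $K$ of $6$, there is a binary linear code of length $K$, dimension at least $K/2$ and distance at least $\delta_0K$, defined by parity checks of weight at most $6$.
- For every large even $V$, there is a 3-regular graph on $V$ vertices in which every set $U$ with $|U|\le V/2$ has at least $\eta_0|U|$ outgoing edges.

Take the largest such $K\le k/4$ and $V\le n/3$. Put $\tau=\lceil(\ln V)/\delta_0\rceil$ and $p=\lfloor k/(\tau+6)\rfloor$.

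For each vertex $\nu$, form $I_\nu\subseteq[K]$ from $\tau$ independent uniform draws. A fixed nonzero codeword vanishes on $I_\nu$ with probability at most $1/V$. It therefore vanishes on $K$ or more of these sets with probability at most $1/K!<2^{-K}$. By a union bound, the sets can be fixed so that this happens for no nonzero codeword.

*The classifier.* An image consists of blocks $u^1,\dots,u^p\in\{0,1\}^K$, one bit for each edge, and unused pixels. Require odd incident parity at one vertex and even parity at all others. Every edge assignment $w$ violates some vertex.

Let $F(u,w)=0$ exactly when $u$ is a codeword and no violated vertex $\nu$ has $u$ vanishing on $I_\nu$. In particular, $F(0,w)=1$. Set $f=\bigwedge_jF(u^j,w)$.

If $f=1$, each block is certified by a failed check, or by some $I_\nu$ together with the three edges at $\nu$. This takes at most $p(\tau+6)\le k$ pixels.

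If $f=0$, some block with $F=0$ is a nonzero codeword. Fix that block and the edges at the fewer than $K$ vertices on whose sets it vanishes. This takes at most $4K\le k$ pixels.

*The hard images.* Set all blocks to zero. Choose $w$ uniformly among assignments with exactly one violated vertex, denoted $\nu^*$. Flipping the edges along a path from $\nu^*$ moves the violation to the other end.

Suppose $S$ is sufficient and $|S|<pK/2$. Some block has fewer than $K/2$ pixels in $S$, so a nonzero codeword vanishes on those pixels. Let $U$ consist of the vertices $\nu$ for which this codeword vanishes on $I_\nu$. Then $|U|<K$.

After the edges of $S$ are removed, the component of $\nu^*$ lies inside $U$. Otherwise, moving the violation outside $U$ and substituting the codeword would make $f=0$ without changing $S$.

For small $c$, we have $ck^2/\log n<pK/2$. Make the procedure also read its output whenever that output has the required size. It then reads at most $2cn\le\eta_0V/8$ edges.

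Delete each edge as it is read. By expansion, components of size at most $V/2$ contain at most $V/4$ vertices in total. So a giant component of size at least $3V/4$ remains throughout. Success requires $\nu^*$ to lie outside it at the end.

Given the answers so far and that $\nu^*$ lies in the giant component, path flipping shows that $\nu^*$ is uniform there. A read that detaches $a$ vertices therefore detaches $\nu^*$ with probability at most $a/(3V/4)$. These values of $a$ sum to at most $V/4$ on every run. The success probability is at most $1/3$ on average, and hence on some image. ∎

### Limitations

The pixel hypothesis is strong. By Theorem 2(b), it makes $f$ computable from $4k^2$ adaptively chosen pixels, and the radius improves only when $k<\sqrt n/2$. No experiments are reported, and no claim is made that current saliency methods have few refuted rounds.

Method 2 permits much richer explanations, but it enumerates the language and solves distance and covering problems. Theorem 5 bounds its calls and does not bound its running time. Its exponents $5/2$ and $3/2$ are not shown to be optimal.

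## WHAT IS CLAIMED

1. For every black-box pair, Method 1 has a Rényi certificate in which $\min\{n,4k^2\}$ replaces the image dimension. For sufficient pairs, it preserves the smoothed label and returns ballots that pass the insertion test.
2. In the parameter range of Theorem 3, this dependence is optimal up to $O(\log Q)$ among faithful wrappers. Requiring fidelity for nearly sufficient pairs restores the dependence on $n$.
3. In every metric space, sufficient $b$-bit explanations from a known language turn robust radius $r$ into certified radius $r/(10b^{5/2})$ for a smoothed classifier, using at most $2b$ calls per vote.
4. In the parameter range of Theorem 6, finding a sufficient set of size at most $ck^2/\log n$ can require reading a constant fraction of the image.
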